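# Provably-Stable Neural Network-Based Control Without Preview: Two Sharp Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that tracks a reference generated in real time knows the linearization of the plant only up to the present instant. Classical theory stabilizes every uniformly controllable linearization at any rate, but it uses future values of the system matrices. This paper determines what remains true without them. For $n$ states and $p$ inputs, the answer depends on the Hölder smoothness $s$ of the linearization. If $s\le n-p-1$, every causal controller lets some uniformly controllable plant diverge. If $n-p-1<s\le n-p-\frac12$, stabilization is possible, but the least achievable overshoot is exponential in a power of the inverse controllability margin. If $s>n-p-\frac12$, it is polynomial. When $p=n-1\ge2$, the two thresholds merge at $\frac12$. All upper bounds are attained by a one-step-ahead law whose Lyapunov matrix is generated from past samples by a single Neural Network (NN), common to all plants of the class. For affine nonlinear systems, the same NN gives local exponential tracking.

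## 1. Introduction

Many feedback designs for nonlinear systems act on a linearization. When the operating point moves, the linearization is a time-varying pair $(A(t),B(t))$. When the motion is decided in real time, only the past of this pair is known, and stability has to be certified without knowing what it will do next.

NNs are increasingly used to generate such certificates. In [2], a controller is learned together with a Lyapunov function, for one fixed equilibrium. Control contraction metrics [3] and their learned versions [4, 5] cover moving references, provided that a suitable metric exists. Li, Swensen and Hosseinzadeh [1] propose to linearize at every instant, to select an input and a quadratic Lyapunov function from a one-step-ahead prediction, and to imitate the result with a NN. They suggest that the method extends to time-varying linear systems, and leave the guarantees open. Their stability argument treats each Lyapunov matrix as feasible at the next instant, which is not verified. This paper adopts their question and their architecture, but uses none of their theorems.

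Linear theory does not settle the question. Uniform controllability implies stabilizability at any rate [6–8], but the gain is computed from future coefficients. Pole placement [9, 10] is causal, but it needs a controllability matrix, formed from at least $n-p$ derivatives, to have full rank at all times. Forward-in-time designs are proposed in [11–13]; Theorem 5 below shows that no such design can stabilize all uniformly controllable plants with locally integrable inputs. In discrete time, [14] uses slow variation or short predictions. Causal stabilization with finitely many modes is studied in [15–17], where smoothness plays no role. To the best of our knowledge, it has not been determined when controllability suffices without preview, or at what cost.

The key contributions of this paper are: i) finding the exact smoothness at which stabilization without preview becomes possible; ii) finding a second exact threshold, half a derivative higher, at which its cost falls from exponential to polynomial; and iii) showing that a NN-based one-step-ahead scheme attains both thresholds.

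The proofs rest on one observation. Short input pulses can move the state in all directions but one, and the remaining coordinate evolves like the wealth of a trader, with a derivative of the plant coefficients as the price. The trading ingredients are known: the quadratic arbitrage for paths smoother than Brownian motion [18–20], and the doubling strategy [21]. Trading also serves in [22] to explain a degeneracy of anticipative control. The reduction of causal stabilization to trading, and the thresholds that follow, are the new elements.

Section 2 states the problem and the main theorem. Section 3 constructs the one-step-ahead controller, and Section 4 places a NN in the loop. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the least singular value, $F^+$ for the pseudoinverse, $e_i$ for the coordinate vectors, and $|I|$ for the length of an interval. Let $s=m+\alpha$, with $m\in\mathbb Z_{\ge0}$ and $0<\alpha\le1$. Then
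$$\|F\|_{C^s}=\max_{j\le m}\sup_t\|F^{(j)}(t)\|+\sup_{0<|t-r|\le1}\frac{\|F^{(m)}(t)-F^{(m)}(r)\|}{|t-r|^{\alpha}} .$$
Thus, for integer $s$, the derivative of order $s$ is bounded but need not be continuous.

## 2. Problem Statement

Consider the affine nonlinear system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\quad 1\le p<n, \tag{1}$$
and a reference solution $(x_r,u_r)$ that is revealed in real time. To first order, the deviation from the reference obeys
$$\dot x=A(t)x+B(t)u, \tag{2}$$
where $A=\partial_x(f+gu_r)|_{x_r}$ and $B=g(x_r)$. We call any pair $(A,B)$ defined on $\mathbb R$ a *plant*, and denote its transition matrix by $\Phi$.

**Assumption 1.** $\|B\|_{C^s}\le L$ and $\|A\|_{C^{s'}}\le L$, where $s'=s-1$ if $s>1$, and $s'=s$ otherwise.

**Assumption 2.** $\sigma_{\min}(B(t))\ge1/L$ for all $t$.

**Assumption 3.** For all $t$ and all $h\in(0,1]$, the controllability Gramian satisfies
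$$\int_t^{t+h}\Phi(t,r)B(r)B(r)^\top\Phi(t,r)^\top dr\succeq c\,h^kI_n .$$

We call $c$ the *controllability margin*, and denote by $\Sigma(s,c)$ the class of plants satisfying Assumptions 1–3. This class is shift-invariant. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

A *causal controller* assigns a locally integrable input on $[0,\infty)$ to every plant of the class and every $x(0)$. The only requirement is that, for the same $x(0)$, two plants that coincide on $(-\infty,t]$ receive the same input almost everywhere on $[0,t]$. This covers every well-posed feedback without preview, including nonlinear, discontinuous, dynamic and sampled-data ones.

**Problem 1.** Given a rate $\theta>0$, determine the infimum $\Gamma(s,c)$ of the numbers $\Gamma$ for which some causal controller ensures
$$\|x(t)\|+\|u(t)\|\le\Gamma e^{-\theta t}\|x(0)\|\quad\text{for almost all }t\ge0, \tag{3}$$
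for all plants in $\Sigma(s,c)$ and all $x(0)$. Design a NN-based controller with comparable performance.

With one time unit of preview, minimum-energy steering achieves (3) with $\Gamma=O(1/c)$, whatever the value of $s$. Without preview, the answer is as follows.

**Theorem 1 (Two Thresholds).** *Let $d=n-p-1$. Fix $s,\theta>0$, $k\ge4n$ and $L\ge L_0$, where $L_0$ depends only on $n$. There are $a_1,a_2>0$ such that the following hold for all sufficiently small $c$.*

1. *If $s\le d$, then $\Gamma(s,c)=\infty$.*
2. *If $d<s\le d+\frac12$, then $\Gamma(s,c)\ge\exp(c^{-a_1})$. Unless $p=n-1\ge2$, also $\Gamma(s,c)\le\exp(c^{-a_2})$.*
3. *If $s>d+\frac12$, then $c^{-a_1}\le\Gamma(s,c)\le c^{-a_2}$.*
4. *If $p=n-1\ge2$ and $s<\frac12$, then $\Gamma(s,c)=\infty$.*

*Both upper bounds are attained by the NN-based controller of Section 4.*

The proof occupies Sections 3–5. Throughout, $c$ is sufficiently small, and $C$ denotes positive constants that may depend on $n,p,s,k,L,\theta$, but not on $c$.

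## 3. One-Step-Ahead Predictive Control

In Sections 3 and 4 we assume that $s>d$, and that $s>\frac12$ if $p=n-1\ge2$. We put $\alpha=\min\{s-d,1\}$. A quantity is called *affordable* if it is at most $c^{-C}$ when $\alpha>\frac12$, and at most $\exp(c^{-C})$ when $\alpha\le\frac12$. Products and fixed positive powers of affordable quantities are affordable.

### 3.1. Control Structure

Given a Lyapunov matrix $P(t)\succ0$ and a design parameter $\gamma>0$, we apply
$$u(t)=\arg\min_u\left\{2x^\top P(Ax+Bu)+\gamma^{-1}\|u\|^2\right\}=-\gamma B(t)^\top P(t)x(t). \tag{4}$$
This is the limit, as $\Delta T\to0$, of minimizing $(x^+)^\top Px^++\gamma^{-1}\Delta T\|u\|^2$ for the one-step prediction $x^+=x+\Delta T(Ax+Bu)$.

The difficulty is to compute $P(t)$ from the past alone. We first steer the state causally over one unit of time, and then assemble $P(t)$ from the resulting responses.

### 3.2. Steering Without Preview

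In the coordinates $z=\Phi(0,t)x$, system (2) reads $\dot z=b(t)u$, with $b(t)=\Phi(0,t)B(t)$. Define the following fixed powers of $c$:
$$\rho_0=c,\qquad \rho_{j+1}=\rho_j^{2k+3},\qquad \rho=\rho_d,\qquad h_0=\rho^{2/\alpha},\qquad \beta=\rho^3h_0^k .$$

A curve $b:[0,1]\to\mathbb R^{n\times p}$ is *admissible* if $\|b\|_{C^{d+\alpha}}\le\Lambda$, $\sigma_{\min}(b(0))\ge c$, and
$$\max_{t\in I}\|\eta^\top b(t)\|\ge c|I|^k \tag{5}$$
for all unit vectors $\eta$ and all intervals $I\subseteq[0,1]$ with $|I|\ge h_0$. The constant $\Lambda$ is independent of $c$ and is fixed in Lemma 4.

Let $W=[\,b\ \ \dot b\ \cdots\ b^{(d)}\,]$. The columns of $b^{(j)}$ are said to have *order* $j$. A *frame* is an ordered selection of $n-1$ distinct columns of $W$ in which, if $d\ge1$, the first $n-2$ columns have order less than $d$.

**Lemma 1.** *For every admissible curve there are a frame $F$ and a time $t\le\frac14$ with $\sigma_{\min}(F(t))\ge\rho$.*

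*Proof.* For $j=0,\dots,d$, we find a time $t_j\le\sum_{i<j}\rho_i^2$ and a selection $F_j$ of $p+j$ columns of order at most $j$ such that $\sigma_{\min}(F_j(t_j))\ge\rho_j$. Start with $F_0=b$ and $t_0=0$.

Let $j<d$ and $I=[t_j,t_j+\rho_j^2]$. Since $\|\dot F_j\|\le C$, we have $\sigma_{\min}(F_j)\ge\rho_j/2$ on $I$. Let $\Pi=I_n-F_jF_j^+$. Let $\varepsilon$ be the maximum of $\|\Pi(t)\xi(t)\|$ over $t\in I$ and over the columns $\xi$ of order at most $j+1$. These include the columns of $b$ and of $\dot F_j$. The identity
$$\dot\Pi=-\Pi\dot F_jF_j^+-(\Pi\dot F_jF_j^+)^\top$$
gives $\|\dot\Pi\|\le C\varepsilon/\rho_j$, and therefore $\|\Pi(t_j)b(t)\|\le C\varepsilon$ on $I$. Applying (5) to a unit vector in the range of $\Pi(t_j)$ yields $\varepsilon\ge\rho_j^{2k+1}/C$.

Let the maximum be attained at $t_{j+1}$ by the column $\xi$, and put $F_{j+1}=[F_j\ \ \xi]$. If $\|F_jx+\xi\lambda\|=1$ at that time, then $|\lambda|\le1/\varepsilon$ and $\|x\|\le C/(\rho_j\varepsilon)$. Hence $\sigma_{\min}(F_{j+1}(t_{j+1}))\ge\rho_j\varepsilon/C\ge\rho_{j+1}$. Finally, $F_d$ is a frame by construction. ∎

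The next lemma contains the two trading strategies.

**Lemma 2.** *Consider paths $y:[0,h_0]\to\mathbb R^m$ with $y(0)=0$ and $\|y(t)-y(r)\|\le C|t-r|^\alpha$. Suppose that $\alpha>\frac12$ or $m=1$. There are an affordable $N\ge1$ and a causal rule that produces a step function $v$, with at most $N$ steps and $\|v\|\le N$, such that the profit*
$$\omega(t)=\int_0^tv^\top dy$$
*reaches $1$ no later than $\|y\|$ reaches $\beta$.*

*Proof.* Let $\alpha>\frac12$. For a mesh $\mu$, hold $v=4\beta^{-2}y(i\mu)$ on $(i\mu,(i+1)\mu]$. Then
$$\omega(t)=2\beta^{-2}\Big(\|y(t)\|^2-\sum_i\|\Delta_iy\|^2\Big),$$
where $\Delta_iy$ are the increments along the mesh, the last one stopped at $t$. The sum is at most $C\mu^{2\alpha-1}$. Taking $\mu$ to be a suitable power of $c$ makes it at most $\beta^2/2$, which proves the claim.

Let $m=1$. Play rounds $j=0,1,\dots$, holding $v=0$ between them. Round $j$ starts when $|y|$ reaches $\beta/2$, and ends when $y$ returns to $0$. During the round, hold $v=2^{j+1}\beta^{-1}\operatorname{sign}y$. A completed round $j$ loses $2^j$. If $|y|$ reaches $\beta$, it does so during some round $j$, and then $\omega=2^j-(2^j-1)=1$. A completed round lasts at least $(\beta/C)^{1/\alpha}$, so there are at most $c^{-C}$ rounds. ∎

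**Lemma 3.** *There is an affordable $G\ge1$ with the following property. For each unit vector $z_0$, some causal rule assigns to every admissible curve a continuous input with*
$$\|u(t)\|\le G,\qquad \Big\|z_0+\int_0^1b(t)u(t)\,dt\Big\|\le c .$$

*Proof.* We first allow *impulses*: an impulse $a\in\mathbb R^{p(d+1)}$ at time $t$ adds $W(t)a$ to $z$. Step 4 replaces them by ordinary inputs.

*Step 1: coordinates.* Wait until the first time $t_*$ at which some frame has $\sigma_{\min}\ge\rho$. Let $F$ be the first such frame in a fixed enumeration. Let $\nu$ be a unit normal to the range of $F(t_*)$, and let $E=F(t_*)^+$, so that $\|E\|\le1/\rho$. On $I=[t_*,t_*+h_0]$ define
$$T=EF,\qquad \varphi=F^\top\nu,\qquad y=T^{-\top}\varphi,$$
$$q^\top=(\nu^\top-y^\top E)W,\qquad \zeta=(\nu^\top-y^\top E)z .$$
Since $h_0^\alpha=\rho^2$, we have $\|T-I_{n-1}\|\le C\rho$ and $\|\varphi\|\le C\rho^2$ on $I$. The $\alpha$-Hölder constants of $\varphi$ and $T^{-1}$ are at most $C$ and $C/\rho$, respectively. Hence that of $y$ is at most $C$, and $y(t_*)=0$.

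Note that $(\nu^\top-y^\top E)F=0$. An impulse with coefficients $T^{-1}\xi$ on the frame columns therefore adds $\xi$ to $Ez$ and leaves $\zeta$ unchanged. Between impulses, $d\zeta=-(Ez)^\top dy$. Also, $z=0$ if and only if $Ez=0$ and $\zeta=0$.

*Step 2: either $q$ or $y$ must grow.* Let $\bar q$ and $\bar y$ be the maxima of $\|q\|$ and $\|y\|$ on $I$. From $\nu^\top W=q^\top+y^\top EW$ and (5),
$$ch_0^k\le\max_I\|\nu^\top W\|\le\bar q+C\bar y/\rho. \tag{6}$$
If $\bar q<\beta$ and $\bar y<4\beta$, then (6) gives $c\le C\rho^2$, which is false for small $c$. Thus $\bar q\ge\beta$ or $\bar y\ge4\beta$.

When $\alpha\le\frac12$ we need a scalar version of this alternative. In that case $d\ge1$ or $n=2$. The first $n-2$ entries of $\varphi$ vanish at $t_*$, and their derivatives are entries of $\nu^\top W$. Together they have norm at most $h_0(\bar q+C\bar y/\rho)\le\bar q+C\rho\bar y$. Moreover, $\|y-\varphi\|\le C\rho\bar y$. It follows that
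$$\bar y\le2\max_I|y_{n-1}|+2\bar q .$$
Hence $\bar q\ge\beta$ or $\max_I|y_{n-1}|\ge\beta$.

*Step 3: trading.* Apply Lemma 2 to $y$ if $\alpha>\frac12$. Otherwise apply it to $y_{n-1}$, and let the other entries of $v$ be zero. Put $\zeta_*=\nu^\top z_0$, and use frame impulses to maintain $Ez=\zeta_*v$. Then $\zeta=\zeta_*(1-\omega)$.

Stop at the first time at which $\omega=1$ or $\|q\|\ge\beta$. By Step 2, this time lies in $I$. If $\omega=1$, then $\zeta=0$ already. Otherwise, the impulse $-\zeta q/\|q\|^2$ makes $\zeta=0$. One more frame impulse makes $Ez=0$, and hence $z=0$. Since $|\zeta|\le CN^2$ throughout, the norms of all impulses sum to at most $S=CN^2/(\rho\beta)$, which is affordable.

*Step 4: pulses.* Fix smooth functions $\psi_0,\dots,\psi_d$ supported in $(0,1)$ with $\int\psi_j(r)\,r^i/i!\,dr=\delta_{ij}$ for $0\le i,j\le d$. Replace an impulse $a=(a_0,\dots,a_d)$ at time $t$ by the input
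$$u(t+\tau r)=\sum_{j=0}^d\tau^{-j-1}\psi_j(r)a_j ,$$
and add up these inputs. By Taylor's formula, the effect of each differs from $W(t)a$ by at most $C\tau^\alpha\|a\|$. With $\tau=(c^2/S)^{1/\alpha}$, the total error is at most $Cc^2\le c$, and $\|u\|\le CS\tau^{-d-1}=:G$. Every pulse ends before time $1$ and starts after the time at which it is decided. ∎

The rule of Lemma 3 depends discontinuously on the plant, so a NN cannot approximate it uniformly. Averaging removes this defect.

**Lemma 4.** *There is a matrix $U(t)\in\mathbb R^{p\times n}$, jointly continuous in $t\in[0,1]$ and in the plant from $\Sigma(s,c)$, and depending only on the plant on $[-1,t]$, such that $\|U\|\le CG$ and the solution of*
$$\dot X=AX+BU,\qquad X(0)=I_n$$
*satisfies $\|X(1)\|\le e^{-\theta}/2$.*

*Proof.* On $[-1,1]$, the curve $b(t)=\Phi(0,t)B(t)$ satisfies $\|b\|_{C^{d+\alpha}}\le C$, and $\sigma_{\min}(b(0))\ge1/L$. For $I\subseteq[0,1]$ and unit $\eta$, Assumption 3 gives
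$$\max_I\|\eta^\top b\|\ge e^{-L}\sqrt{c|I|^{k-1}}\ge2c|I|^k .$$

Fix a small period $\Delta$. Let $b_i$ be obtained by rounding each entry of $b(i\Delta)$, up or down, to a multiple of $\Delta^{d+1}$. On $[0,1]$ put
$$\hat b(t)=\sum_ib_iH(t/\Delta-i),$$
where $H$ is the cardinal B-spline of degree $d+1$ with support $[0,d+2]$. Then $\hat b(t)$ uses only samples with $i\Delta<t$, and $\|\hat b-b\|\le C\Delta^\alpha$.

By the differentiation formula for B-splines [23], $\hat b^{(j)}$ is a convex combination of the backward differences $\Delta^{-j}\nabla^jb_i$, which are bounded by $C$ for $j\le d$. For $j=d$ it is, up to a shift, their piecewise linear interpolant. Since $\Delta^{-d}\nabla^db_i$ is within $C\Delta^\alpha$ of $b^{(d)}(i\Delta)$, we obtain $\|\hat b\|_{C^{d+\alpha}}\le\Lambda$, for a constant $\Lambda$ independent of $\Delta$ and $c$.

Choose $\Delta$ so that $\|\hat b-b\|\le ch_0^k/G$. Then every rounding yields an admissible $\hat b$, and the input that Lemma 3 assigns to $\hat b$ satisfies $\|z_0+\int_0^1bu\|\le2c$.

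Now round all entries independently and without bias, and take the expectation of this input. Both bounds survive by convexity. The expectation is a finite sum of continuous inputs, with weights that are continuous in the samples. Its value at time $t$ depends only on samples taken before $t$. Taking $z_0=e_1,\dots,e_n$ gives the columns of $U$, and $\|X(1)\|\le Cc\le e^{-\theta}/2$. ∎

### 3.3. Theoretical Analysis

For $r\le t\le r+1$, let $U_r(t)$ and $X_r(t)$ be the matrices of Lemma 4 for the starting time $r$. Define
$$Q(t)=\int_{t-1}^te^{2\theta(t-r)}X_r(t)X_r(t)^\top dr. \tag{7}$$
This is a weighted covariance of the responses. Like the path-dependent matrices of [15], it depends on a finite past, here the plant on $[t-2,t]$.

**Theorem 2 (Causal Lyapunov Matrix).** *There is $\gamma_0\le CG^4$ such that, for every plant in $\Sigma(s,c)$,*
$$(CG)^{-1}I_n\preceq Q\preceq CG^2I_n, \tag{8}$$
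$$-\dot Q+AQ+QA^\top+2\theta Q-\gamma_0BB^\top\preceq-\tfrac12I_n. \tag{9}$$

*Proof.* We have $\|X_r(t)\|\le CG$ and $\|X_r(t)-I_n\|\le CG(t-r)$. These bounds give (8).

Let $Y(t)$ be the integral in (7) with $U_rX_r^\top$ in place of $X_rX_r^\top$, so that $\|Y\|\le CG^2$. Differentiating (7) yields
$$\dot Q=I_n-e^{2\theta}X_{t-1}(t)X_{t-1}(t)^\top+2\theta Q+AQ+QA^\top+BY+Y^\top B^\top. \tag{10}$$
By Lemma 4, the first two terms sum to at least $\frac34I_n$. Expanding $(\frac12I_n+2BY)(\frac12I_n+2BY)^\top\succeq0$ gives
$$BY+Y^\top B^\top\succeq-\tfrac14I_n-4\|Y\|^2BB^\top .$$
This proves (9). ∎

## 4. NN-Based Control

We now replace $Q$ by the output of a NN. Functions of finitely many samples of the plant on $[-2,0]$ separate the restrictions of plants to that interval. By the Stone–Weierstrass theorem, $Q(0)$ is therefore a uniform limit on $\Sigma(s,c)$ of polynomials in such samples. ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets [24].

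Consequently, for every $\varepsilon>0$, there is a network with symmetric output $\mathcal N(t)$, fed with samples of $(A,B)$ at finitely many fixed delays in $[0,2]$, such that
$$\|\mathcal N(t)-Q(t)\|\le\varepsilon\quad\text{for all }t\text{ and all plants in }\Sigma(s,c). \tag{11}$$
The NN-based controller is (4) with
$$P=\hat Q^{-1},\qquad\hat Q(t)=\frac1\tau\int_{t-\tau}^t\mathcal N(r)\,dr. \tag{12}$$

### 4.1. Theoretical Analysis

**Theorem 3 (Stability With the NN in the Loop).** *There are $\tau,\varepsilon>0$ such that the following holds for every network satisfying (11), every plant in $\Sigma(s,c)$, and every $\gamma\ge\gamma_0$. Under (4) and (12), the solutions of*
$$\dot x=Ax+B(u+\Delta u)+\Delta f,\qquad\|\Delta u\|\le\overline{\Delta u},\quad\|\Delta f\|\le\delta,$$
*satisfy*
$$\|x(t)\|\le CG^{3/2}\left(e^{-\theta t}\|x(0)\|+\frac{\overline{\Delta u}}{\sqrt\gamma}+\delta\right), \tag{13}$$
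*where $C$ does not depend on $\gamma$.*

*Proof.* By (7) and (10), $Q(t)$ and $\dot Q(t)$ are continuous functions of the shifted plant, which ranges over a compact set. They are therefore bounded and equicontinuous in $t$, uniformly over the class. If $\varpi$ is a common modulus of continuity, then
$$\|\hat Q-Q\|\le\varepsilon+\varpi(\tau),\qquad\|\dot{\hat Q}-\dot Q\|\le2\varepsilon/\tau+\varpi(\tau).$$
Choose first $\tau$ and then $\varepsilon$ so small that $\hat Q$ satisfies (8) with a larger $C$, and (9) with $-\frac14I_n$ on the right.

Let $V=x^\top Px$. Since $\dot P=-P\dot{\hat Q}P$ and $\gamma\ge\gamma_0$,
$$\dot V\le-2\theta V-\tfrac14\|Px\|^2-\gamma\|B^\top Px\|^2+2x^\top P(B\Delta u+\Delta f). \tag{14}$$
Completing the squares gives $\dot V\le-2\theta V+\overline{\Delta u}^{\,2}/\gamma+4\delta^2$. Integrating and using (8) yields (13). ∎

**Remark 1.** Once the fixed tolerance (11) is met, the approximation error of the network leaves no residual tracking error. An additive input error, such as that of a learned feedforward term, is attenuated at will by the single parameter $\gamma$, without retraining. This is the kind of tuning sought in [1].

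### 4.2. Region of Attraction

**Theorem 4 (Nonlinear Tracking).** *Let $f$ and $g$ be smooth. Consider references of (1) that take values in a fixed compact set and whose linearizations belong to $\Sigma(s,c)$. For each $\gamma\ge\gamma_0$ there is $r_0>0$, common to all these references, such that the input $u=u_r-\gamma B^\top P(x-x_r)$ ensures*
$$\|x(t)-x_r(t)\|\le CG^{3/2}e^{-\theta t}\|x(0)-x_r(0)\|$$
*whenever $\|x(0)-x_r(0)\|\le r_0$.*

*Proof.* The error $e=x-x_r$ obeys the equation of Theorem 3 with $\Delta u=0$ and with $\|\Delta f\|\le K\|e\|^2$ for $\|e\|\le1$. The constant $K$ is independent of the reference. By (8), $\|e\|\le CG^2\|Pe\|$. Hence $2\|Pe\|\|\Delta f\|\le\frac14\|Pe\|^2$ on a fixed ball, where (14) gives $\dot V\le-2\theta V$. By (8), a sufficiently small sublevel set of $V$ stays inside this ball and is therefore invariant. ∎

**Remark 2.** Suppose that $s>1$ and Assumption 2 holds. Since $u_r=g(x_r)^+(\dot x_r-f(x_r))$, a bound on $\|x_r\|_{C^s}$ implies Assumption 1 for a suitable $L$. In this case $s$ is simply the smoothness of the reference trajectory.

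## 5. Fundamental Limits

### 5.1. Test Plants

Consider the plants
$$\dot x_1=2x_1+u_1,\qquad\dot x_j=2x_j+x_{j-1}\ \ (2\le j\le d+1),\qquad\dot x_{d+2}=x_{d+2}+w(t)u_1, \tag{15}$$
completed by the integrators $\dot x_{d+1+i}=u_i$ for $2\le i\le p$. Here $A$ is constant and $\sigma_{\min}(B)\ge1$.

The coefficient $w=w_0$ is generated by a signed measure $M$, whose variation on unit intervals is bounded, through
$$w_j(t)=\int_{(-\infty,t]}\frac{(t-r)^{d-j}}{(d-j)!}e^{-(t-r)}\,dM(r),\qquad0\le j\le d .$$
Thus $\dot w_j=-w_j+w_{j+1}$ for $j<d$, and $dw_d=-w_d\,dt+dM$. In all examples below, the functions $w_j$ are bounded by a constant depending only on $n$.

Take $x(0)=e_{d+2}$, and put
$$\zeta=x_{d+2}-\sum_{j=0}^d(-1)^jw_jx_{j+1},\qquad v=(-1)^{d+1}e^{-t}x_{d+1}.$$
With the conventions $x_0=u_1$ and $w_{d+1}dt=dM$, we have
$$d(e^{-t}w_jx_{j+1})=e^{-t}(w_{j+1}x_{j+1}+w_jx_j)\,dt .$$
The sum defining $\zeta$ therefore telescopes, and for every input
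$$e^{-t}\zeta(t)=1+\int_{(0,t]}v\,dM,\qquad|\zeta|\le C\|x\|. \tag{16}$$
To keep $x$ bounded, a controller must make this integral tend to $-1$, while choosing $v$ before it sees $dM$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\chi(\frac12)=1$. Let $\chi_0=\int\chi$, and let $\chi_I$ be $\chi$ rescaled to the interval $I$.

**Lemma 5.** *Suppose that $|\int\chi_I\,dM|\ge\kappa|I|^3$, with $0<\kappa\le1$. Then, on every interval of length at most $1$ that contains $I$, the Gramian of the test plant is at least $C^{-1}\kappa^2|I|^{4d+7}I_n$.*

*Proof.* Since $A$ is bounded, it suffices to treat $I=[t,t+\ell]$ itself. The integrators contribute a separate block $\ell I_{p-1}$. For the block (15), we have $\eta^\top e^{-Ar}B(t+r)=e^{-2r}\psi(r)$, where
$$\psi(r)=\sum_{j=0}^d\eta_{j+1}\frac{(-r)^j}{j!}+\eta_{d+2}\,e^rw(t+r).$$
As a distribution, $\psi^{(d+1)}=\eta_{d+2}e^r\,dM(t+r)$. Test this identity against $e^{-r}\chi(r/\ell)$. Writing $\|\psi\|_2$ for the norm in $L^2(0,\ell)$, we get
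$$|\eta_{d+2}|\,\kappa\ell^3\le C\ell^{-d-1/2}\|\psi\|_2 .$$
By the equivalence of norms on polynomials of degree at most $d$,
$$\|(\eta_1,\dots,\eta_{d+1})\|\le C\ell^{-d-1/2}\big(\|\psi\|_2+\ell^{1/2}|\eta_{d+2}|\big).$$
Together these give $\|\eta\|\le C\kappa^{-1}\ell^{-2d-7/2}\|\psi\|_2$, which is the claim. ∎

Note that $4d+8\le4n\le k$.

### 5.2. The First Threshold

**Theorem 5 (Divergence).** *Let $0<s\le d$. For every causal controller there is a plant in $\Sigma(s,c)$ for which the solution from $x(0)=e_{d+2}$ satisfies $\|x(t)\|\ge e^t/C$ for all $t\ge0$.*

*Proof.* The *level* of a dyadic rational $r$ is the least integer $\ell\ge0$ with $2^\ell r\in\mathbb Z$. Let $M$ have an atom $\pm8^{-\ell}$ at every dyadic rational of level $\ell$. For all choices of the signs, $\|w\|_{C^d}$ is bounded by a constant depending only on $n$.

An interval of length $h\le1$ contains an interval $I=[r-2^{-\ell},r+2^{-\ell}]$ with $2^\ell r\in\mathbb Z$ and $|I|\ge h/4$. The atom at $r$ has modulus at least $8^{-\ell}$. The other atoms in the interior of $I$ have total mass $\sum_{j\ge1}2^j8^{-\ell-j}=8^{-\ell}/3$. Thus $|\int\chi_I\,dM|\ge|I|^3/12$. By Lemma 5, every choice of signs gives a plant in $\Sigma(s,c)$.

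We choose the signs in stages. Since $d\ge1$, changing signs at times $\ge r$ does not change the plant on $(-\infty,r]$. By causality, it does not change $v$ on $[0,r]$ either. Let $t_0=0$, and take all signs at times $\le0$ to be positive.

At stage $j\ge1$, the signs up to a time $t_{j-1}\le j-1$ are frozen, and $|v(t_{j-1})|\le j-1$. Choose a finite set $D_j$ such that the atoms in $(0,j]\setminus D_j$ have total mass at most $2^{-j-1}/j$. Make all signs after $t_{j-1}$ positive. Then visit the points of $D_j$ after $t_{j-1}$ in increasing order, and reset each sign so that $v\,dM\ge0$ at that point.

Let $t_j$ be the first time after $t_{j-1}$ at which $|v|=j$, or $t_j=j$ if this does not happen before time $j$. Freeze the signs up to $t_j$. By construction,
$$\int_{(t_{j-1},t]}v\,dM\ge-2^{-j-1}\qquad\text{for }t_{j-1}\le t\le t_j .$$

Consider the plant defined by the frozen signs, with positive signs wherever none was frozen. Its function $v$ is continuous and agrees with that of stage $j$ on $[0,t_j]$. If the times $t_j$ were bounded, then $|v(t_j)|=j$ for all large $j$, contradicting continuity. Hence $t_j\to\infty$, and (16) gives $\zeta(t)\ge e^t/2$ for all $t\ge0$. ∎

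### 5.3. The Second Threshold

**Theorem 6 (Exponential Cost).** *If $s\le d+\frac12$, then $\Gamma(s,c)\ge\exp\big(c^{-1/(4n+1)}/60\big)$.*

*Proof.* Let $J$ be the largest power of two with $J^{4n+1}\le1/c$, and let $\mu=2^{-J/8}$. On each cell $[i\mu,(i+1)\mu)$, take
$$dM=\epsilon_i(J\mu)^{-1/2}dt,\qquad\epsilon_i=\pm1 .$$
The signs in an interval $[m,m+1)$, with $m\in\mathbb Z$, form a *word*. The word is *good* if the following hold within that interval:

- (a) $|M(I)|\le|I|^{1/2}$ for every interval $I$ that is a union of cells.
- (b) Every dyadic interval, when cut into $J$ equal parts, has a part $I$ with $|\int\chi_I\,dM|\ge\chi_0|I|/(2\sqrt J)$.

*Good words give plants of the class.* Suppose that all words are good. By (a), $|M(I)|\le6|I|^{1/2}$ for every interval with $|I|\le1$. Since $w_d(t)=\int_0^\infty e^{-r}M((t-r,t])\,dr$, the functions $w_j$ and the norm $\|w\|_{C^{d+1/2}}$ are bounded in terms of $n$. An interval of length $h\le1$ contains a dyadic interval of length at least $h/4$. By (b) and Lemma 5, its Gramian is at least $C^{-1}J^{-4d-8}h^{4d+7}I_n\succeq ch^kI_n$.

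*Random words are good.* Let the signs be independent and uniform. By Hoeffding's inequality, (a) fails with probability at most $2\mu^{-2}e^{-J/2}$.

In (b), a part with $|I|\le\mu$ always qualifies. For a longer part, put $Z=\int\chi_I\,dM$. The Cauchy–Schwarz inequality gives $\mathbb EZ^2\ge\chi_0^2|I|/J$, and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, the part qualifies with probability at least $3/16$. Distinct parts are independent, so (b) fails with probability at most $2\mu^{-1}(13/16)^J$.

A word is therefore bad with probability at most $4e^{-0.12J}$. Use random words on $[0,J)$ and one fixed good word elsewhere. For large $J$, the event $\mathcal E$ that all words are good has probability at least $1-e^{-J/10}$.

*A fair game.* Suppose that a causal controller achieves (3) with $\Gamma\le e^{J/30}$. If the plant on $(-\infty,i\mu]$ is the past of some plant in $\Sigma(s,c)$, let $v_i$ be the value $v(i\mu)$ that this past determines. Otherwise let $v_i=0$. Then $v_i$ depends only on signs before $\epsilon_i$, and $|v_i|\le\Gamma$. Hence
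$$S=\sqrt{\mu/J}\sum_{0\le i<J/\mu}v_i\epsilon_i\qquad\text{satisfies}\qquad\mathbb ES=0,\quad\mathbb ES^2\le\Gamma^2 .$$

On $\mathcal E$, (3) gives $|\dot v|\le C\Gamma$, so $S$ is within $C\Gamma\sqrt{J\mu}$ of $\int_0^Jv\,dM$. It also gives $|e^{-J}\zeta(J)|\le C\Gamma e^{-J}$. Both bounds tend to $0$ as $J\to\infty$, because $\frac1{30}<\frac{\ln2}{16}$. By (16), $S\le-\frac12$ on $\mathcal E$. Therefore
$$0=\mathbb ES\le-\tfrac12\mathbb P(\mathcal E)+\Gamma\sqrt{1-\mathbb P(\mathcal E)}\le-\tfrac14+e^{J/30-J/20}<0 .$$
This contradiction shows that $\Gamma(s,c)\ge e^{J/30}$, and $J\ge\frac12c^{-1/(4n+1)}$. ∎

When $p=n-1\ge2$, two independent coefficients can be rough. The plant can then move orthogonally to every position that the controller takes.

**Theorem 7 (Merging of the Thresholds).** *If $p=n-1\ge2$ and $s<\frac12$, then $\Gamma(s,c)=\infty$.*

*Proof.* Here $d=0$. In (15), let $x_1,u_1,w$ and $M$ take values in $\mathbb R^2$, read $wu_1$ as an inner product, and add $p-2$ integrators. Identity (16), with $v^\top dM$, and Lemma 5 hold with the same proofs.

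Suppose that (3) holds with a finite $\Gamma$. Let $J$ and $1/\mu$ be powers of two, to be chosen independently of each other. Define $v_i$ as in the previous proof. On cell $i$, take
$$dM=\epsilon_i(J\mu)^{-1/2}\nu_i\,dt,$$
where $\nu_i$ is a unit vector, determined by the past and orthogonal to $v_i$.

Let $\sigma=\max\{s,\frac14\}$. Call a word good if, for every $j\ge0$, each of its dyadic intervals $I'$ of length $2^{-j}$ satisfies two conditions:

- $\|M(I')\|\le|I'|^\sigma$.
- When cut into $J2^{\lceil j/8\rceil}$ equal parts, $I'$ has a part $I$ with $\|\int\chi_I\,dM\|\ge\chi_0|I|/(2\sqrt J)$.

The moment bounds of the previous proof remain valid conditionally on the past. Indeed, for a uniform sign $\epsilon$ and fixed vectors $Z$ and $a$,
$$\mathbb E\|Z+\epsilon a\|^2=\|Z\|^2+\|a\|^2,\qquad\mathbb E\|Z+\epsilon a\|^4\le\|Z\|^4+6\|Z\|^2\|a\|^2+\|a\|^4 .$$
Using Azuma's inequality in each coordinate for the first condition, we find that a word is bad with conditional probability at most
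$$\sum_{j\ge0}2^j\left[4\exp\big(-J2^{j(1-2\sigma)}/4\big)+(13/16)^{J2^{j/8}}\right].$$
Fix $J$, depending only on $s$, so that this sum is at most $\frac12$.

Good words give $\|w\|_{C^\sigma}$ bounded by an absolute constant, by dyadic decomposition of intervals. By Lemma 5, they give Gramians at least $C^{-1}h^{63/8}I_n$. They therefore define plants in $\Sigma(s,c)$, for all small $c$ and regardless of $\mu$.

Let $m$ be a positive integer. Outside $[0,m)$ use a fixed good word, which exists by the same estimate with constant $\nu_i$. With probability at least $2^{-m}$, all words on $[0,m)$ are good. For such an outcome, orthogonality gives $|\int_0^mv^\top dM|\le C\Gamma m\sqrt\mu$. Then (16) yields
$$1\le C\Gamma\big(e^{-m}+m\sqrt\mu\big).$$
This fails when $m$ is large and $\mu$ is then taken small. ∎

### 5.4. Proof of Theorem 1

Theorem 3, with $\gamma=\gamma_0$ and no perturbations, shows that the NN-based controller achieves (3) with $\Gamma\le CG^7$. This quantity is affordable, which proves both upper bounds. Theorems 5, 6 and 7 give part 1, the lower bound of part 2, and part 4.

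For the lower bound of part 3, take $dM=\kappa\,dt$ in (15), so that $w\equiv\kappa$. By Lemma 5, this plant belongs to $\Sigma(s,c)$ for $\kappa=C\sqrt c$. Keeping $x_{d+2}$ bounded requires $1+\kappa\int_0^\infty e^{-t}u_1\,dt=0$. Hence $\Gamma(s,c)\ge1/\kappa$. ∎

**Remark 3.** Stabilizability of every frozen pair, which is the main assumption of [1], does not remove the lower bounds. Choose a skew-symmetric $\Omega$ with $(\Omega,e_1)$ controllable, and scale $M$ by a constant so that $w$ is small. The change of coordinates $e^{\lambda\Omega t}x$ preserves norms and Gramian bounds, and changes $L$ only by a constant factor. The new frozen pairs are similar to $(A+\lambda\Omega,B(t))$. For a large fixed $\lambda$, all of these are controllable.

**Remark 4.** The first threshold is also sharp for the nonlinear tracking problem when $2\le p\le n-2$. In (15), replace $w(t)$ by the state $x_{d+3}$. This bilinear system has the references $x_r=w(t)e_{d+3}$, which are bounded in $C^d$, and whose linearizations are the plants of Theorem 5. Suppose that a causal controller keeps $\|x-x_r\|+\|u-u_r\|\le\Gamma\varepsilon$ from the initial error $\varepsilon e_{d+2}$, for all small $\varepsilon$. The nonlinearity adds $\int e^{-t}(x_{d+3}-w)u_1\,dt$ to (16), and this term is at most $\Gamma^2\varepsilon^2$ in modulus. The proof of Theorem 5, applied to $v/\varepsilon$, gives a reference with $e^{-t}\zeta(t)\ge\varepsilon/2-\Gamma^2\varepsilon^2>0$ for all $t$. This is a contradiction.

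**Remark 5.** Assumption 3 cannot be reduced to a single window length, even for smooth plants. Let $n=3$, $p=1$ and $A=I_3$. Let $\eta_0=e_3$ and $\eta_{j+1}=(\eta_j\pm e_1\times\eta_j)/\sqrt2$. On $[j,j+1]$, let $B$ run once around the great circle normal to $\eta_j$, starting and ending at $e_1$ with all derivatives zero. The Gramians on windows of length $3$ are uniformly positive. However, $\eta_j^\top x$ is multiplied by $e$ on $[j,j+1]$, and one of the two signs gives $|\eta_{j+1}^\top x(j+1)|\ge|\eta_j^\top x(j+1)|/\sqrt2$. Every causal controller can thus be made to diverge.

## 6. Conclusion

This paper determined when a uniformly controllable linearization can be stabilized without knowledge of its future. Stabilization requires more than $n-p-1$ derivatives, and polynomial cost requires more than $n-p-\frac12$. Both conditions are sufficient, except that the first threshold moves to $\frac12$ when $p=n-1\ge2$. The lower bounds apply to all causal controllers, and the upper bounds are achieved by a one-step-ahead law whose Lyapunov matrix comes from a single NN.

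Three limitations remain. The size of the network is not estimated. The guarantee for general nonlinear systems is local. Finally, in the single case $p=n-1\ge2$ and $s=\frac12$, only the exponential lower bound is proved.
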